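\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ci}{c_{\mathrm{iid}}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\title{Sharp Asymptotics of the Entropy Jump Constant\\ under a Poincar\'e Inequality on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
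\maketitle

\noindent\textbf{Abstract}
Take two independent centered real random variables with average variance $1$, Poincar\'e constants at most $R\ge2$, and average relative entropy at most $d$ from the standard Gaussian. We find the fraction of this relative entropy that one normalized convolution is guaranteed to remove, up to a factor $1+o(1)$ as $R+1/d\to\infty$. It is asymptotic to $1/R$ for $d=\infty$, and to an explicit multiple of $(\ln R)/R$ for fixed $d$. As $d\to0$ there is a phase transition: the fraction tends to $1/2$ as long as $R$ stays below a critical multiple of $\ln(1/d)$, and it is smaller for larger multiples.

\section{Introduction}

\begin{definition}
Let $X$ be a real random variable with density $p$. Its entropy is $h(X):=-\int p\ln p$. If $p$ is absolutely continuous, its score is $\rho_X:=p'/p$ and its Fisher information is $J(X):=\E\rho_X(X)^2$.
\end{definition}

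Throughout, $G$ is a standard Gaussian variable, independent of all others, with law $\gamma$ and density $\phi$. The letter $C$ stands for absolute constants.

\begin{definition}
A \emph{normalized pair} consists of independent real random variables $X,Y$ with densities, finite entropies, zero means and $\sigma_X^2+\sigma_Y^2=2$. For such a pair put $S:=(X+Y)/\sqrt2$ and
$$D:=h(G)-\frac{h(X)+h(Y)}2=\frac{\KL(X\|\gamma)+\KL(Y\|\gamma)}2,\qquad
\delta:=h(S)-\frac{h(X)+h(Y)}2 .$$
\end{definition}

Note that $\delta=D-\KL(S\|\gamma)$. The Entropy Jump Inequality (EJI) of Shannon and Stam \cite{Stam} says that $\delta\ge0$. Carlen and Soffer (1991) \cite{CS} gave a lower bound for $\delta$ by compactness. For i.i.d.\ pairs with Poincar\'e constant $R$, Ball, Barthe and Naor (2003) \cite{BBN} proved $\delta\ge D/(2R+2)$. Johnson and Barron (2004) \cite{JB} and Artstein, Ball, Barthe and Naor (2004) \cite{ABBN} improved this to
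\begin{equation}\label{old}
\delta\ge\frac{D}{2R+1}.
\end{equation}
Yao and Yuan (2024) \cite{YY} carried the method of \cite{JB} over to summands with different laws. They iterated the jump along dyadic sums, and obtained a central limit theorem whose exponent deteriorates as $R$ grows. Recently Maitre (2026) \cite{Mai} proved \eqref{old} for isotropic i.i.d.\ vectors in every dimension, with the same constant.

In the other direction, Courtade, Fathi and Pananjady (2018) \cite{CFP} used Gaussian mixtures to show that $\delta/D$ can be arbitrarily small. Eldan and Mikulincer (2020) \cite{EM} obtained improved bounds, depending on $R$, in two special cases: log-concave summands close to the Gaussian, and one summand exactly Gaussian. A factor of order $(\ln R)/R$ already appears in their second case.

The iteration in \cite{YY} uses one constant at every step, although its summands become closer and closer to Gaussian. This suggests a question. \emph{How does the best jump constant depend on the distance still to be covered, and when does $R$ stop mattering?}

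Let $c(R,d)$ be the infimum of $\delta/D$ over normalized pairs with Poincar\'e constants at most $R$ and $0<D\le d$. We prove that, for $R\ge2$ and $R+1/d\to\infty$,
$$c(R,d)=(1+o(1))\min\Big\{\frac12,\ \kappa\Big(\frac R\Lambda\Big)\Big\},\qquad
\Lambda=1+\frac{1-e^{-2d}}{d}\ln\frac{R^{3/2}}{1-e^{-2d}} .$$
Here $\kappa$ is a function determined by a first order differential equation, and $\kappa(\theta)\sim1/\theta$ at infinity. The same formula holds for i.i.d.\ pairs. So for large $R$ the constant in \eqref{old} is too small by a factor $2$ in general, and by a factor of order $\ln R$ when $d$ is fixed. For small $d$ and $R\le\frac25\ln(1/d)$, the best constant is $\frac12-o(1)$, whatever $R$ is. We do not determine the exact value of $c(R,d)$ at a fixed point $(R,d)$.

\section{Fisher Information Inequalities for Convolution}

\begin{definition}
For $X$ with a density, the Poincar\'e constant $R_X$ is the least number such that
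$$\V[\psi(X)]\le R_X\,\E\psi'(X)^2$$
for all locally absolutely continuous $\psi$. The restricted constant $R_X^*$ is obtained by testing only those $\psi$ with $\E\psi'(X)=0$.
\end{definition}

By truncation and mollification, $C^1$ Lipschitz functions suffice in the definition of $R_X$. For independent variables, tensorization gives
\begin{equation}\label{subadd}
R_{aX+bY}\le a^2R_X+b^2R_Y .
\end{equation}
For a normalized pair write $J_1=\frac12[J(X)+J(Y)]$ and $J_2=J(S)$. The inequality behind \eqref{old} is the following.

\begin{proposition}[\cite{JB}, \cite{YY}]
If a normalized pair has finite Fisher informations and $R_X^*,R_Y^*\le R$, then $J_1-J_2\ge(J_1-1)/(2R+1)$.
\end{proposition}

Its proof bounds two components of one remainder, each by the whole remainder. These components are orthogonal except in a single direction, and that direction can be handled without the Poincar\'e inequality. This removes the factor $2$.

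\begin{proposition}\label{fisher}
Let $(X,Y)$ be a normalized pair with $R_X,R_Y\le R$, where $R\ge1$. Suppose that each of the two laws is a convolution with a nondegenerate Gaussian. Then
\begin{equation}\label{newJ}
J_1-J_2\ge\frac{J_1-1}{R+C\sqrt R}.
\end{equation}
If $X,Y$ are i.i.d., the denominator can be replaced by $R+C$.
\end{proposition}
\pf In Section \ref{pf fisher}. \e

\section{Entropy Jump}

We use two known tools. The first is a qualitative stability theorem, which we state for normalized pairs.

\begin{theorem}[El Fartass, Gavalakis and Kontoyiannis {\cite[Theorem 1.4]{EGK}}]\label{qual}
Along any sequence of normalized pairs with $\delta\to0$, the total variation distances from the laws of $X$ and of $Y$ to the family $\{\mathcal N(m,e^{-2D}):m\in\R\}$ tend to $0$.
\end{theorem}

The second is the Ornstein--Uhlenbeck flow. Put $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,G$, and define $Y_t$ with an independent Gaussian. Then $(X_t,Y_t)$ is a normalized pair, whose quantities we denote by $D_t,\delta_t,J_1(t),J_2(t)$.

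\begin{theorem}[de Bruijn's identity \cite{Bar,CS}]
For every normalized pair and $t\ge0$,
$$D_t=\int_t^\infty[J_1(s)-1]\,ds,\qquad \delta_t=\int_t^\infty[J_1(s)-J_2(s)]\,ds .$$
\end{theorem}

By \eqref{subadd} the flow preserves the condition $R_X,R_Y\le R$ when $R\ge1$. So Proposition \ref{fisher} gives
\begin{equation}\label{flow}
\delta\ge\delta_t+\frac{D-D_t}{R+C\sqrt R},
\end{equation}
with $R+C$ in the denominator for i.i.d.\ pairs. We now define the function $\kappa$.

\begin{definition}
For $\theta>0$, let $\mathcal H_\theta$ be the class of random variables $V>1$ with $\E V^2<\infty$ that satisfy the Hardy inequality $\E\psi(V)^2\le\theta\,\E\psi'(V)^2$ for all $C^1$ Lipschitz $\psi$ on $[1,\infty)$ with $\psi(1)=0$. Put
$$\kappa(\theta):=\inf_{V\in\mathcal H_\theta}\frac{\E\min\{V^2-1,1\}}{\E(V^2-1)},\qquad
\theta_c:=\sup\{\theta:\kappa(\theta)\ge\tfrac12\}.$$
\end{definition}

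\begin{lemma}\label{kappa}
The function $\kappa$ is continuous and nonincreasing, and
$$(\sqrt\theta+\sqrt2)^{-2}\le\kappa(\theta)\le\theta^{-1},\qquad \tfrac15\le\theta_c<\tfrac12 .$$
It can be computed as follows. For $k\in(0,1)$ let $Q_k(y)=\min\{y^2-1,1\}-k(y^2-1)$, and let $u$ be any solution on $[1,\infty)$ of
$$\sqrt\theta\,u'=\sqrt{(u^2+Q_k)_+},\qquad u(1)=0 .$$
If $u^2+Q_k>0$ on $(1,\infty)$, then $\kappa(\theta)\ge k$. Otherwise $\kappa(\theta)\le k$.
\end{lemma}
\pf In Section \ref{pf kappa}. \e

Let $\ci(R,d)\ge c(R,d)$ be the infimum defining $c(R,d)$, restricted to i.i.d.\ pairs. With $v=1-e^{-2d}$, write
$$\Lambda(R,d):=1+\frac vd\ln\frac{R^{3/2}}v,\qquad\Lambda(R,\infty):=1,\qquad
\Gamma(R,d):=\min\Big\{\frac12,\kappa\Big(\frac R{\Lambda(R,d)}\Big)\Big\}.$$

\begin{theorem}\label{main}
Let $R\ge2$ and $0<d\le\infty$. As $R+1/d\to\infty$,
\begin{equation}\label{mainformula}
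c(R,d)\sim\ci(R,d)\sim\Gamma(R,d).
\end{equation}
Moreover, for every $R\ge2$,
\begin{equation}\label{global}
c(R,\infty)\ge\frac1{R+C\sqrt R},\qquad \frac1{R+C}\le\ci(R,\infty)\le\frac1R .
\end{equation}
\end{theorem}

Evaluating $\Gamma$ with Lemma \ref{kappa} gives two special cases.

\begin{corollary}\label{cases}
For fixed $d\in(0,\infty)$ and $R\to\infty$,
$$c(R,d)\sim\frac{3(1-e^{-2d})}{2d}\cdot\frac{\ln R}R .$$
If $R\ge2$, $d\to0$ and $R/(2\ln(1/d))\to\theta\in[0,\infty)$, then
$$c(R,d)\to\begin{cases}1/2,&\mbox{if }\theta\le\theta_c,\\ \kappa(\theta)<1/2,&\mbox{if }\theta>\theta_c.\end{cases}$$
\end{corollary}

The theorem rests on three propositions, proved in Sections \ref{pf local}--\ref{pf examples}. Given a normalized pair, let $Z$ have the average of the laws of $X$ and $Y$, and put $q(t)=\PP(|Z|>t)$. Thus $\E Z=0$ and $\E Z^2=1$.

The first proposition needs no Poincar\'e inequality. It splits $D$ into a part $T$ carried by the tails, of which at least $M$ is removed, and a remainder, of which at least half is removed.

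\begin{proposition}\label{local}
For a normalized pair with $0<D<1$, put $\ell=\ln(1/D)$, $L=(2\ell+2\ell^{2/3})^{1/2}$ and
$$T=\tfrac12\E(Z^2-L^2)_+,\qquad M=\tfrac12\E\min\{(Z^2-L^2)_+,L^2\}.$$
Then, uniformly over such pairs as $D\to0$,
$$T\le D+o(D),\qquad \delta\ge\tfrac12(D-T)+M-o(D).$$
\end{proposition}

The error $o(D)$ is too large when $\delta/D\to0$. In that range we use the variance carried by the far tails.

\begin{proposition}\label{escape}
Consider a sequence of normalized pairs with $R_X,R_Y\le R$, and sequences of numbers $v\in(0,1]$ and $t_0$ with $t_0\to\infty$ and $t_0=o(\sqrt R)$. If
$$\E[Z^2;|Z|>t_0]=O(v),\qquad \E[Z^2;|Z|>3t_0]\ge(1-o(1))v,$$
then $\delta\ge(1-o(1))\dfrac vR\ln\dfrac{R^{3/2}}v$.
\end{proposition}

\begin{proposition}\label{examples}
Let $R\ge2$.
\begin{enumerate}
\item For all $d$, $\ci(R,d)\le1/2$.
\item $\ci(R,\infty)\le1/R$. If $R/\Lambda(R,d)\to\infty$, then $\ci(R,d)\le(1+o(1))\Lambda(R,d)/R$.
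\item If $d\to0$ and $R/(2\ln(1/d))\to\theta\in(0,\infty)$, then $\limsup\ci(R,d)\le\kappa(\theta)$.
\end{enumerate}
\end{proposition}

We also record a consequence of $R_X,R_Y\le R$. If $\psi$ is Lipschitz and vanishes on $[-b,b]$, then $(\E\psi(X))^2\le2q(b)\,\E\psi(X)^2$ by Cauchy--Schwarz, and the same holds for $Y$. Hence
\begin{equation}\label{hardy}
(1-2q(b))\,\E\psi(Z)^2\le R\,\E\psi'(Z)^2 .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{main}: }
Letting $t\to\infty$ in \eqref{flow} and using Proposition \ref{examples} gives \eqref{global}.

For \eqref{mainformula} we argue along sequences with $R+1/d\to\infty$, and pass to subsequences freely. We have $\Lambda(R,d)\le C(1+\ln R+\ln_+(1/d))$, and $\Lambda(R,d)\sim2\ln(1/d)+3\ln R$ when $d\to0$. Therefore
\begin{equation}\label{bounded}
R/\Lambda(R,d)\mbox{ bounded}\quad\Longrightarrow\quad d\to0\ \mbox{ and }\ \Lambda(R,d)\sim2\ln(1/d).
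\end{equation}
So Proposition \ref{examples} and Lemma \ref{kappa} give $\ci\le(1+o(1))\Gamma$, whatever the limit of $R/\Lambda$ in $[0,\infty]$.

Both $\Lambda$ and $\Gamma$ are nonincreasing in $d$. It remains to show that
$$\delta\ge(1-o(1))\,\Gamma(R,D)\,D$$
for every sequence of normalized pairs with $R_X,R_Y\le R$, $D>0$ and $R+1/D\to\infty$. Write $\Lambda=\Lambda(R,D)$ and $v=1-e^{-2D}$. We may assume that $D\to D_*$ and $R/\Lambda\to\theta$, both in $[0,\infty]$. When $\theta=\infty$ the claim reads
\begin{equation}\label{goal}
\delta\ge\frac{1-o(1)}R\Big(D+v\ln\frac{R^{3/2}}v\Big).
\end{equation}

\emph{Case 1: $\theta<\infty$.} By \eqref{bounded}, $D\to0$ and $R/L^2\to\theta$. Fix $\theta'>\theta$. If $T>0$, let $V$ be $|Z|/L$ conditioned on $|Z|>L$. By \eqref{hardy}, eventually $V\in\mathcal H_{\theta'}$. Thus $M\ge\kappa(\theta')T$, which is also true if $T=0$. Proposition \ref{local} gives $\delta\ge(\min\{\frac12,\kappa(\theta')\}-o(1))D$. Now let $\theta'\downarrow\theta$.

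\emph{Case 2: $\theta=\infty$ and $D_*=0$.} Since $\Gamma\to0$, we may assume $\delta=o(D)$. Proposition \ref{local} then forces $T\sim D$ and $M=o(D)$. Moreover
$$\E[Z^2;|Z|>2L]\le\tfrac83T,\qquad \E[Z^2;|Z|>6L]\ge2T-70M .$$
As $v\sim2D$ and $L^2=O(\Lambda)=o(R)$, Proposition \ref{escape} applies with $t_0=2L$. It gives \eqref{goal}, in which the term $D$ is negligible.

\emph{Case 3: $0<D_*<\infty$.} Here $R\to\infty$ and $\theta=\infty$, so we may assume $\delta\to0$. The variables are centered with bounded variances, so Theorem \ref{qual} shows that $Z\to\mathcal N(0,e^{-2D_*})$ in law. If $t_0\to\infty$ slowly enough, then $t_0=o(\sqrt R)$ and $\E[Z^2;|Z|\le3t_0]\to e^{-2D_*}$. Hence $\E[Z^2;|Z|>3t_0]\sim v$, and Proposition \ref{escape} gives \eqref{goal} as before.

\emph{Case 4: $D_*=\infty$.} Again $R\to\infty$ and $\theta=\infty$. Fix $K>0$ and choose $t$ with $D_t=K$. By \eqref{flow} and Case 3 applied to $(X_t,Y_t)$,
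$$\delta\ge\frac{1-o(1)}R\Big(D-K+\tfrac32(1-e^{-2K})\ln R\Big).$$
Since $K$ is arbitrary, \eqref{goal} follows. (Stopping a flow at a prescribed distance from the Gaussian is a known device; see \cite{DEFFL}.)
\e

\begin{remark}
Formula \eqref{mainformula} also holds if $c$ and $\ci$ are defined with the restricted constant used in \cite{JB,YY}. Splitting $x\,\E\psi'(X)$ off a test function and using Cauchy--Schwarz gives $R_X^*\le R_X\le R_X^*+\sigma_X^2\le R_X^*+2$. It remains to note that $\Gamma(R+2,d)\sim\Gamma(R,d)$.
\end{remark}

\section{Central Limit Theorem for Independent Sum}

We return to the dyadic iteration of \cite{YY}, which contracts by $2R/(2R+1)$ at each step.

\begin{corollary}
Let $X_1,X_2,\dots$ be independent, with mean $0$, variance $1$, $R_{X_i}\le R$ and $\KL(X_i\|\gamma)\le d$, where $2\le R<\infty$ and $0<d<\infty$. Put $\hat S_n=2^{-n/2}(X_1+\dots+X_{2^n})$.
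\begin{enumerate}
\item $\KL(\hat S_n\|\gamma)\le2^{-n+o(n)}$ as $n\to\infty$.
\item For each $\varepsilon>0$ there is $d_\varepsilon>0$, depending only on $\varepsilon$, such that if $d\le d_\varepsilon$ and $R\le2\theta_c\ln(1/d)$, then
$$\KL(\hat S_n\|\gamma)\le(\tfrac12+\varepsilon)^n\,d,\qquad\forall n\ge0 .$$
\end{enumerate}
The second statement is false if $\theta_c$ is replaced by any larger number.
\end{corollary}
\pf Let $d_0=d$ and $d_{n+1}=(1-c(R,d_n))d_n$. By \eqref{subadd} and induction, every normalized sum of $2^n$ consecutive terms has Poincar\'e constant at most $R$ and relative entropy at most $d_n$. By \eqref{global}, $d_n\to0$. Hence $c(R,d_n)\to\frac12$, which proves the first statement. In the second, $c(R,d_n)\ge c(R,d)\ge\frac12-\varepsilon$ by Corollary \ref{cases}. With a larger number in place of $\theta_c$, it fails for small $\varepsilon$ already at $n=1$, by Proposition \ref{examples}(3). \e

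For i.i.d.\ summands, \cite{JB} gives the bound $2Rd/(2R+2^n-1)$. That bound is stronger as $n\to\infty$, but it needs about $\log_2R$ steps to gain a factor $2$. The second statement has no such delay.

\section{Proofs of the Auxiliary Results}

\subsection{Preparation}

We write $H$ for discrete entropy. An indicator with mean $x$ has entropy at most $x\ln(e/x)$, and an integer variable $K$ satisfies $H(K)\le C+\ln(1+\E|K|)$.

The first lemma says that rare large values produce a jump, because they can be read off from the sum.

\begin{lemma}\label{outlier}
For a normalized pair and $b>0$, put $\varepsilon=q(b)$, $q=q(b/3)$ and $p_j=\PP(|Z|>b,\lfloor Z\rfloor=j)$. If $\varepsilon>0$ and $q\le\frac12$, then
$$\delta\ge\sum_jp_j\ln\frac1{p_j}-2\varepsilon\ln\frac q\varepsilon-4q\varepsilon\ln\frac1\varepsilon-C\varepsilon .$$
In particular $\delta\ge\sum_jp_j\ln(1/p_j)-Cq$.
\end{lemma}
\pf Let $A=\lfloor X\rfloor$ if $|X|>b$, and let $A$ be an extra symbol otherwise. Define $B$ from $Y$ in the same way. Given $(A,B)$, the variables $X,Y$ are still independent, so EJI gives
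$$h(S|A,B)\ge\tfrac12[h(X)-H(A)+h(Y)-H(B)].$$
Also $h(S)-h(S|A,B)=H(A)+H(B)-H(A,B|S)$. Thus
\begin{equation}\label{side}
\delta\ge\tfrac12[H(A)+H(B)]-H(A|S)-H(B|S).
\end{equation}
Since $\PP(A=j)+\PP(B=j)=2p_j$, the first term is at least $\sum_jp_j\ln(1/(2p_j))$.

Let $I=\one\{|X|>b\}$, $\varepsilon_X=\E I\le2q$ and $K=\one\{|X+Y|>2b/3\}$. Then $\PP(K=1)\le2q$, and
$$\PP(I=1,K=0)\le\varepsilon_X\PP(|Y|>b/3)\le2q\varepsilon_X .$$
The function $x\ln(ea/x)$ increases on $(0,a]$, so
$$H(I|K)\le\varepsilon_X\ln\frac{2eq}{\varepsilon_X}+2q\varepsilon_X\ln\frac e{2q\varepsilon_X}
\le\varepsilon_X\ln\frac q{\varepsilon_X}+2q\varepsilon_X\ln\frac1{\varepsilon_X}+C\varepsilon_X .$$
On $\{I=1\}$, $A$ is determined by $S$ and the integer $\lfloor X+Y\rfloor-\lfloor X\rfloor$. This integer has modulus at most $|Y|+1$, and $Y$ is independent of $I$. Hence $H(A|S)\le H(I|K)+C\varepsilon_X$. Add the same bound for $B$, use $\varepsilon_X+\varepsilon_Y=2\varepsilon$ and the concavity of $x\ln(1/x)$, and insert the result in \eqref{side}. The last assertion follows from $\varepsilon\le q$ and $\varepsilon\ln(q/\varepsilon)\le q$. \e

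The next two lemmas concern a single random variable.

\begin{lemma}\label{varent}
If $X$ is centered with density $p$ and $J(X)<\infty$, then $\V[\ln p(X)]\le C\sigma_X^2J(X)$.
\end{lemma}
\pf By scaling take $\sigma_X=1$, so that $J(X)\ge1$. Since $p\le\int|p'|\le\sqrt{J(X)}$, we have $\ln^2p\le J(X)$ where $p\ge1$. Where $p<1$ we have $p\ln^2p\le C\sqrt p$. Finally $\int\sqrt p\le\sqrt{2\pi}$, by Cauchy--Schwarz with the weight $1+x^2$. \e

\begin{lemma}\label{mixture}
Let $X$ have density $(1-\varepsilon)\phi+\varepsilon p_O$, where $p_O$ is the density of a variable $O$ with finite variance. If $\lambda\ge1$ and $\varepsilon p_O\le e^{-\lambda}\le\varepsilon$, then
$$h(X)\ge h(G)+\varepsilon\big(\E\min\{O^2/2,\lambda\}-C\sqrt\lambda\big).$$
\end{lemma}
\pf We have $h(X)\ge-\E\ln(\phi(X)+e^{-\lambda})$. On the second component use $-\ln(\phi(x)+e^{-\lambda})\ge\min\{x^2/2,\lambda\}-\ln2$. On the first, $\ln(1+t)\le\min\{t,\sqrt t\}$ gives
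$$-\E\ln(\phi(G)+e^{-\lambda})\ge h(G)-\int\min\big\{e^{-\lambda},(e^{-\lambda}\phi)^{1/2}\big\}\,dx\ge h(G)-C\sqrt\lambda\,e^{-\lambda},$$
where the integral is split at $|x|=\sqrt{2\lambda}$. \e

Finally, the Gaussian Poincar\'e inequality, applied to the odd extension of $\psi$ from each half-line, gives
\begin{equation}\label{gausshardy}
\E\psi(G)^2\le\E\psi'(G)^2\qquad\mbox{whenever }\psi(0)=0 .
\end{equation}

\subsection{Proof of Proposition \ref{fisher}}\label{pf fisher}

We follow the projection scheme of \cite{JB,YY}; the new step is \eqref{gain}. Norms and inner products are those of $L^2(\PP)$. Let $F=\rho_S(S)$ and $\bar\rho=(\rho_X(X)+\rho_Y(Y))/\sqrt2$. We use the standard identities \cite{JB}
$$\E[\rho_X(X)|S]=\E[\rho_Y(Y)|S]=F/\sqrt2,\qquad\langle F,S\rangle=\langle\bar\rho,S\rangle=-1 .$$
Put $W=F+J_2S=:w(X+Y)$. It is centered and orthogonal to $F$, hence to $\rho_X(X)$ and $\rho_Y(Y)$. Write
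$$W=g_1(X)+g_2(Y)+r,\qquad g_1(X)=\E[W|X],\quad g_2(Y)=\E[W|Y].$$
The score of a Gaussian convolution grows at most linearly \cite{PW}, and $\int(1+|y|)|p_Y'(y)|\,dy<\infty$. So we can differentiate $g_1(x)=\int w(z)p_Y(z-x)\,dz$. As $\E\rho_Y(Y)=0$ and $\E[g_2(Y)\rho_Y(Y)]=\langle W,\rho_Y(Y)\rangle=0$, this gives
$$g_1'(X)=-\E[W\rho_Y(Y)|X]=-\E[r\rho_Y(Y)|X].$$
Let $e_X=\rho_X(X)/\sqrt{J(X)}$ and $e_Y=\rho_Y(Y)/\sqrt{J(Y)}$, and define
$$\alpha=\E[re_Xe_Y],\qquad a(X)=\E[re_Y|X]-\alpha e_X,\qquad b(Y)=\E[re_X|Y]-\alpha e_Y .$$
Then $a(X)\perp e_X$ and $b(Y)\perp e_Y$. The variables $\alpha e_Xe_Y$, $a(X)e_Y$ and $e_Xb(Y)$ are the projections of $r$ on three mutually orthogonal subspaces, so
$$\alpha^2+\|a\|^2+\|b\|^2\le\|r\|^2 .$$
The function $g_1/\sqrt{J(Y)}+\alpha\ln p_X/\sqrt{J(X)}$ has derivative $-a$. Apply the Poincar\'e inequality to it, and Lemma \ref{varent} to its second term. Doing the same for $g_2$, we get
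$$\|g_1\|\le\sqrt{J(Y)}\,\big(\sqrt R\,\|a\|+C|\alpha|\big),\qquad\|g_2\|\le\sqrt{J(X)}\,\big(\sqrt R\,\|b\|+C|\alpha|\big).$$
Write $\max\{J(X),J(Y)\}=(1+\omega)J_1$. The triangle inequality in $\R^2$ and Cauchy--Schwarz give
\begin{equation}\label{gain}
\|g_1\|^2+\|g_2\|^2\le(1+\omega)J_1(R+C)\|r\|^2 .
\end{equation}

Let $A=J_1-1=\|\bar\rho+S\|^2$ and $A'=J_2-1=\|F+S\|^2=\langle F+S,\bar\rho+S\rangle$. We may assume $A'>0$, and then $A\ge A'>0$. Let $U$ be the projection of $F+S$ on the additive functions of $(X,Y)$. Then $U\perp S$ and $\langle U,\bar\rho+S\rangle=A'$, so $\|U\|^2\ge A'^2/A$. Since $g_1+g_2=U+A'S$ and $r=F+S-U$,
$$\|g_1\|^2+\|g_2\|^2\ge\frac{A'^2}A+A'^2=\frac{A'^2J_1}A,\qquad\|r\|^2\le\frac{A'(A-A')}A .$$
Now \eqref{gain} yields
$$A\le\big[1+(1+\omega)(R+C)\big](A-A').$$
This proves the i.i.d.\ case, where $\omega=0$, and proves \eqref{newJ} if $\omega\le R^{-1/2}$. If $\omega>R^{-1/2}$, we use Stam's inequality $1/J(X+Y)\ge1/J(X)+1/J(Y)$ \cite{Stam}. It reads $J_2\le(1-\omega^2)J_1$, so $J_1-J_2\ge J_1/R$. \e

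\subsection{Proof of Lemma \ref{kappa}}\label{pf kappa}

By \eqref{gausshardy}, $V=1+\sqrt\theta|G|$ lies in $\mathcal H_\theta$. It has $\E(V^2-1)\ge\theta$, so $\kappa(\theta)\le1/\theta$. For $\theta=\frac12$ it has $\E(V^2-1)=\frac12+\frac2{\sqrt\pi}>1.6$. Its density then exceeds $0.94$ on $(1,\sqrt2)$, so
$$\E\min\{V^2-1,1\}\le1-0.94\int_1^{\sqrt2}(2-y^2)\,dy<0.8 .$$
Hence $\kappa(\frac12)<\frac12$.

The classes $\mathcal H_\theta$ increase, so $\kappa$ is nonincreasing. For $s\ge1$, the map $V\mapsto1+s(V-1)$ sends $\mathcal H_\theta$ onto $\mathcal H_{s^2\theta}$, and multiplies $V^2-1$ pointwise by a factor in $[1,s^2]$. So $\kappa(s^2\theta)\ge s^{-2}\kappa(\theta)$, and $\kappa$ is continuous.

By approximation, every $V\in\mathcal H_\theta$ satisfies
\begin{equation}\label{ramp}
\E(V-y_0)_+^2\le\theta\,\PP(V>y_0),\qquad y_0\ge1 .
\end{equation}
Taking $y_0=\sqrt2$ gives $\E[V^2;V>\sqrt2]\le(\sqrt\theta+\sqrt2)^2\PP(V>\sqrt2)$, and the lower bound on $\kappa$ follows. For $y_0^2=8/5$ and all $y\ge1$,
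$$y^2-1-2\min\{y^2-1,1\}=|y^2-2|-1\le3(y-y_0)_+^2-\tfrac35\one\{y>y_0\}.$$
This is clear for $y\le\sqrt2$, and for $y\ge\sqrt2$ it follows from $y^2-3(y-y_0)^2\le\frac32y_0^2$. With \eqref{ramp} it gives $\kappa(\frac15)\ge\frac12$.

We turn to the differential equation. Solutions exist on $[1,\infty)$, since its right side is continuous with linear growth in $u$.

Suppose $u^2+Q_k>0$ on $(1,\infty)$, so that $Q_k=\theta u'^2-u^2$. If $u'$ is bounded, the Hardy inequality gives $\E Q_k(V)\ge0$ for all $V\in\mathcal H_\theta$, that is, $\kappa(\theta)\ge k$. If not, choose $y_1\ge\sqrt2$ with $u'(y_1)\ge1$ and $\theta u'(y_1)^2\ge2$. Then $u(y_1)\ge\sqrt k\,y_1$. Replace $u$ by its tangent line on $[y_1,\infty)$. There $(u^2+Q_k)'=2uu'-2ky\ge0$, so $Q_k\ge\theta u'^2-u^2$ everywhere, and the same argument applies.

Otherwise let $b$ be the first zero of $u^2+Q_k$ in $(1,\infty)$. Then $b>\sqrt2$ and $u'(b)=0$. Put $m(y)=\exp(-\int_1^yu/(\theta u'))$. Let $\nu$ have density $m/u'$ on $(1,b)$ and mass $\theta m(b-)/u(b)$ at $b$. Then $\int_{(y,b]}u\,d\nu=\theta m(y)$. This identity, and the bound $1/u'=O((y-1)^{-1/2})$ near $1$, show that $\nu$ is finite. If $\psi(1)=0$, then $\psi(y)^2\le u(y)\int_1^y\psi'^2/u'$, and Fubini's theorem gives
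$$\int\psi^2d\nu\le\theta\int_1^b\psi'^2\,\frac m{u'}\,dy\le\theta\int\psi'^2d\nu ,$$
with equality for $\psi=u$. So $\nu$, once normalized, is the law of some $V\in\mathcal H_\theta$ with $\E Q_k(V)=0$. Hence $\kappa(\theta)\le k$. \e

\subsection{Proof of Proposition \ref{local}}\label{pf local}

In this subsection integrals and $L^p$ norms are taken with respect to $\gamma$. Let $Pw(s)=\E w((s+G)/\sqrt2)$. We use three classical facts about this self-adjoint operator.
\begin{itemize}
\item It multiplies the Hermite polynomial of degree $j$ by $2^{-j/2}$. (For bounded perturbations of $\gamma$ this is the well-known source of the factor $\frac12$; see e.g.\ \cite{AZ}.)
\item Its kernel $K$ with respect to $\gamma$ satisfies $\|K(x,\cdot)\|_2\le Ce^{x^2/6}$, by Mehler's formula.
\item $\|Pw\|_3\le\|w\|_2$, by hypercontractivity \cite{Nel}.
\end{itemize}
Put $\Psi(t)=t\ln t-t+1$ and $N(w)=\Psi(1+|w|)$. The function $N$ is even and convex, with $N''\le1$ and
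\begin{equation}\label{N}
\tfrac12|w|\ln(1+|w|)\le N(w)\le|w|\ln(1+|w|).
\end{equation}
Comparing power series gives
\begin{equation}\label{NPsi}
N(w)\le\Psi(1+w)\le N(w)+w_-^3,\qquad w\ge-1 .
\end{equation}
Since $N(t)/t^2$ decreases for $t>0$, $\sqrt N$ is subadditive. So $[w]:=(\int N(w))^{1/2}$ satisfies the triangle inequality.

Let $f,g,k$ be the densities of $X,Y,S$ with respect to $\gamma$, and put $m=(f+g)/2$ and $u=m-1$. Then $\int\Psi(m)\le D$, and $u$ is orthogonal to all polynomials of degree at most $2$.

\emph{Step 1: linearization.} With $G_1,G_2$ independent standard Gaussians,
$$k-1=2Pu+\beta,\qquad\beta(s)=\E\big[(f-1)(G_1)\,(g-1)(G_2)\,\big|\,G_1+G_2=\sqrt2s\big].$$
By \eqref{N}, $N(xy)\le2|y|N(x)+2|x|N(y)$. Also $[f-1]^2\le2D$, and $\|f-1\|_1\le2\sqrt D$ by Pinsker's inequality. The same holds for $g$. Jensen's inequality therefore gives $[\beta]^2\le CD^{3/2}$.

Next, $(k-1)_-\le2P(u_-)+\min\{1,|\beta|\}$. Here $\min\{1,|\beta|\}^3\le CN(\beta)$, and $\|P(u_-)\|_3\le\|u_-\|_2\le\sqrt{2D}$. Thus $\int(k-1)_-^3\le CD^{3/2}$, and \eqref{NPsi} gives
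\begin{equation}\label{linear}
\sqrt{\KL(S\|\gamma)}\le[2Pu]+CD^{3/4}.
\end{equation}

\emph{Step 2: size of the tails.} Let $\eta=\ell^{-1/3}$, so that $L^2=2(1+\eta)\ell$. Put $B=\{|x|>L\}$, $\varepsilon=q(L)$ and $D_0=\int_{B^c}\Psi(m)$. Note that $\gamma(B)\le e^{-L^2/2}=De^{-\eta\ell}$.

We integrate Young's inequality $m\psi\le\Psi(m)+e^\psi$ over $B$ for two functions $\psi$. The first is $\psi=(1-\eta)(x^2-L^2)/2$. Since $x^2-L^2\ge(|x|-L)^2$ on $B$, it has $\int_Be^\psi\le e^{-L^2/2}\eta^{-1/2}=o(D)$. So $(1-\eta)T\le D-D_0+o(D)$, and hence
\begin{equation}\label{split}
D_0+T\le D+o(D).
\end{equation}
This proves the first assertion. The second function is $\psi=\eta\ell$, which gives
\begin{equation}\label{tails}
\varepsilon\le2D\ell^{-2/3},\qquad\E[Z^2;Z\in B]=2T+L^2\varepsilon=O(D\ell^{1/3}).
\end{equation}
Now write $2Pu=a+b$, where $a=2P(u-m\one_B)$ and $b=2P(m\one_B)\ge0$.

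\emph{Step 3: the central part.} We have $u-m\one_B=u_1+u_2-\one_B$, where
$$u_1=u\one_{B^c}\one\{|u|\le\eta\},\qquad u_2=u\one_{B^c}\one\{|u|>\eta\}.$$
For $|w|\le\eta$, $\Psi(1+w)\ge w^2/(2+2\eta)$. By convexity, $\Psi(1+w)\ge\eta|w|/4$ for $|w|>\eta$. So $\|u_1\|_2^2\le2(1+\eta)D_0$ and $\|u_2\|_1\le4D/\eta$. The kernel bound gives
$$\|Pu_2\|_2\le Ce^{L^2/6}D/\eta=D^{2/3-o(1)}=o(\sqrt D).$$
Also $\|P\one_B\|_2\le\gamma(B)^{1/2}=o(\sqrt D)$. The Hermite coefficients of $u-m\one_B$ of degree at most $2$ are those of $-m\one_B$, and are $O(D\ell^{1/3})$ by \eqref{tails}. On higher degrees $P$ has norm $8^{-1/2}$. Therefore $\|a\|_2\le2\cdot8^{-1/2}\|u_1\|_2+o(\sqrt D)$, that is,
\begin{equation}\label{central}
\tfrac12\|a\|_2^2\le\tfrac12D_0+o(D).
\end{equation}

\emph{Step 4: the tail part.} The measure $b\,d\gamma$ is twice the law of $(Z+G)/\sqrt2$ on the event $\{Z\in B\}$. Its Lebesgue density is at most $2\varepsilon/\sqrt\pi$. So for small $D$, $b(s)\le2\sqrt2\,\varepsilon e^{s^2/2}\le e^{s^2/2-\ell}$. By \eqref{N},
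$$[b]^2\le2\E\Big[\ln2+\Big(\frac{(Z+G)^2}4-\ell\Big)_+;Z\in B\Big]\le\tfrac12\E(Z^2-4\ell)_++C\,\E[|Z|;Z\in B].$$
The last term is $O(D\ell^{1/3}/L)=o(D)$. Replacing $4\ell$ by $2L^2$ costs at most $2\eta\ell\,\PP(Z^2>4\ell)$. This is $o(D)$, because $\PP(Z^2>4\ell)\le2T/(4\ell-L^2)$. As $\frac12\E(Z^2-2L^2)_+=T-M$, we get
\begin{equation}\label{outer}
[b]^2\le T-M+o(D).
\end{equation}

\emph{Step 5: conclusion.} Since $N''\le1$ and $N'(b)=\ln(1+b)\le\sqrt b$,
$$[a+b]^2\le[b]^2+\tfrac12\|a\|_2^2+\|a\|_2\sqrt{2\varepsilon}.$$
The last term is $o(D)$ by \eqref{tails} and \eqref{central}. Combining \eqref{linear}, \eqref{split}, \eqref{central} and \eqref{outer},
$$\KL(S\|\gamma)\le\tfrac12(D-T)+T-M+o(D).$$
Subtracting this from $D$ gives the bound on $\delta$. \e

\subsection{Proof of Proposition \ref{escape}}

Put $x=v/R\to0$ and $\lambda=\ln(R^{3/2}/v)\to\infty$. We may assume $\delta\le x\lambda$, and so $\delta\le\frac32x\ln(1/x)$. By hypothesis $q(t)=O(v/t^2)$, uniformly in $t\ge t_0$.

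We claim that, far enough along the sequence,
\begin{equation}\label{recursion}
q(3t)\le q(t)^{3/2}+7x,\qquad\forall t\ge t_0 .
\end{equation}
Indeed, suppose $\varepsilon:=q(3t)>q(t)^{3/2}$, and apply Lemma \ref{outlier} with $b=3t$. We have $\sum_jp_j\ln(1/p_j)\ge\varepsilon\ln(1/\varepsilon)$ and $\ln(q(t)/\varepsilon)\le\frac13\ln(1/\varepsilon)$. Also $\varepsilon\le q(t)\le t_0^{-2}\to0$. So $\delta\ge\frac14\varepsilon\ln(1/\varepsilon)$. Then $\varepsilon\ln(1/\varepsilon)\le6x\ln(1/x)$, which forces $\varepsilon\le7x$.

Fix $\beta\in(0,\frac16)$ and let $b=\beta\sqrt R$. By \eqref{recursion}, $q(t)\le O(v/t^3)+7x$ for $t\ge3t_0$. Hence
$$\E[\min\{|Z|,2b\}^2;|Z|>3t_0]=9t_0^2\,q(3t_0)+\int_{3t_0}^{2b}2t\,q(t)\,dt\le(28\beta^2+o(1))v .$$
The second hypothesis and the triangle inequality in $L^2$ now give, eventually,
\begin{equation}\label{far}
\E(|Z|-2b)_+^2\ge(1-6\beta)^2v .
\end{equation}

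Take $\varepsilon$ and $p_j$ as in Lemma \ref{outlier} for this $b$. Then $0<\varepsilon\le q(b/3)=O(x)$, where the constants may now depend on $\beta$. At most $b$ indices $j$ have $p_j>\varepsilon/b$. Let $\Omega$ be the set $\{|z|>b\}$ with the corresponding intervals $[j,j+1)$ removed, and put $\psi(z)=\int_0^z\one_\Omega$. Then $|\psi(z)|\ge(|z|-2b)_+$. By \eqref{hardy} and \eqref{far},
$$\PP(Z\in\Omega)\ge(1-o(1))(1-6\beta)^2x .$$
For all the other indices, $\ln(1/p_j)\ge\ln(b/\varepsilon)\ge\lambda-O(1)$. So Lemma \ref{outlier} gives
$$\delta\ge(\lambda-O(1))\,\PP(Z\in\Omega)-O(x)\ge(1-o(1))(1-6\beta)^2x\lambda .$$
Let $\beta\downarrow0$. \e

\subsection{Proof of Proposition \ref{examples}}\label{pf examples}

In each example $Y$ is an independent copy of $X$.

\emph{(1) A perturbation of the center.} Let $u\ne0$ be bounded, odd, and orthogonal to $x$ in $L^2(\gamma)$. Let $X$ have density $(1+\tau u)\phi$, with $\tau\downarrow0$. The pair is normalized, and comparison with $\gamma$ gives
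$$R_X\le\frac{1+\tau\|u\|_\infty}{1-\tau\|u\|_\infty}\le2 .$$
With $P$ as in Section \ref{pf local}, the density of $S$ is $(1+2\tau Pu+O(\tau^2))\phi$, with a uniform error. So $D\sim\frac12\tau^2\|u\|_2^2$ and $\KL(S\|\gamma)\sim2\tau^2\|Pu\|_2^2$. Thus $\ci(R,d)\le1-4\|Pu\|_2^2/\|u\|_2^2$. Letting $u\to x^3-3x$ in $L^2(\gamma)$ gives $\frac12$.

\emph{(2) A Gaussian scale mixture.} Mixtures of this type were used in \cite{CFP}. For $d<\infty$ put $s=e^{-d}$, $v=1-s^2$, $\varepsilon=v/(R-s^2)$, and
$$X\sim(1-\varepsilon)\,\mathcal N(0,s^2)+\varepsilon\,\mathcal N(0,R).$$
Then $\V X=1$. Applying \eqref{gausshardy} to both components gives $\E(\psi(X)-\psi(0))^2\le R\,\E\psi'(X)^2$, so $R_X\le R$.

First fix $R$ and let $d\to\infty$. Conditioning on the components gives $h(X)=-(1-\varepsilon)d+O(1)$ and $h(S)=-(1-\varepsilon)^2d+O(1)$. So $\delta/D\to\lim\varepsilon=1/R$.

Now let $R/\Lambda\to\infty$, where $\Lambda=\Lambda(R,d)$. Then $R\to\infty$ and $\varepsilon\sim v/R$. Put $Q=\sqrt R/s$ and $\lambda=\ln(Q/\varepsilon)\to\infty$. We have $\lambda\le d\Lambda/v$ and $s^2\le v/(2d)$, so $\lambda/Q^2\le\Lambda/(2R)\to0$. Let $h_0=h(G)-d$. Lemma \ref{mixture}, applied to $X/s$ with $O=QG$, gives the first inequality below, and conditioning on the components gives the other two:
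$$h_0+(1-o(1))\varepsilon\lambda\le h(X)\le h_0+\varepsilon(\lambda+1),\qquad h(S)\le h_0+2\varepsilon(\lambda+1).$$
Here $\varepsilon\lambda\le(1+o(1))d\Lambda/R=o(d)$. So $(1-o(1))d\le D\le d$ and $\delta\le(1+o(1))d\Lambda/R$, as required.

\emph{(3) Rare values at the edge of the Gaussian.} Fix $\theta'<\theta$ and $V\in\mathcal H_{\theta'}$. Take $\eta\in(0,1)$ so small that $(1+\eta)\theta'<\theta$ and $W:=V-\eta$ satisfies $\PP(W>1)>0$. Put
$$\varepsilon=d/\ln^2(1/d),\qquad\lambda=\ln(1/\varepsilon),\qquad a=\sqrt{2\lambda},\qquad O=\xi(aW+U),$$
where $\xi$ is a fair sign, $U$ is uniform on $[0,1]$, and $\xi,U,V$ are independent. Note that $R/a^2\to\theta$. Let $X$ equal $O$ with probability $\varepsilon$, and $G$ otherwise.

We first bound $R_X$. Let $\psi$ be $C^1$ and Lipschitz with $\psi(0)=0$, and put $O_0=\xi(a(1-\eta)+U)$. The Hardy inequality for $V$, given $(\xi,U)$, shows that
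$$\E(\psi(O)-\psi(O_0))^2\le\theta'a^2\,\E\psi'(O)^2 .$$
By Cauchy--Schwarz,
$$\psi(O_0)^2\le\E\psi'(G)^2\int_0^{a(1-\eta)+1}\frac{dx}{\phi(x)}=o(1/\varepsilon)\,\E\psi'(G)^2 .$$
Together with \eqref{gausshardy}, these give, uniformly in $\psi$,
$$\E\psi(X)^2\le(1+o(1))\,\E\psi'(G)^2+(1+\eta)\theta'a^2\,\varepsilon\,\E\psi'(O)^2 .$$
So eventually $R_X\le(1+\eta)\theta'a^2\le R$.

Next we estimate the entropies. For $w\ge1$, let $K_w=\lfloor O\rfloor$ if the component $O$ is chosen and $W>w$, and let $K_w=0$ otherwise. Then
$$H(K_w)\le\varepsilon\lambda\big(\PP(W>w)+o(1)\big),\qquad\E(X-K_w)^2\le1+2\varepsilon\lambda\big(\E[W^2;W\le w]+o(1)\big).$$
Put $h_w=\frac12\ln(2\pi e\,\E(X-K_w)^2)$. Condition on $K_w$, and for $S$ also on its copy for $Y$. Since the Gaussian maximizes entropy at given variance, $h(X)\le H(K_w)+h_w$ and $h(S)\le2H(K_w)+h_w$. We take $w=1$ for $X$ and $w=\sqrt2$ for $S$, and bound $h(X)$ from below by Lemma \ref{mixture}. This yields
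\begin{align*}
h(X)&=h(G)+\varepsilon\lambda\big(\E\min\{W^2,1\}+o(1)\big),\\
h(S)&\le h(G)+\varepsilon\lambda\big(\E\min\{W^2,2\}+o(1)\big).
\end{align*}
Finally, $\V X=1+2\varepsilon\lambda(\E W^2+o(1))\ge1$. Rescaling to variance $1$ does not increase $R_X$ and does not change $\delta$. For the rescaled pair,
$$D=\varepsilon\lambda\big(\E(W^2-1)_++o(1)\big),\qquad\delta\le\varepsilon\lambda\big(\E\min\{(W^2-1)_+,1\}+o(1)\big).$$
Since $\varepsilon\lambda=o(d)$, eventually $0<D\le d$. Let $\eta\downarrow0$ and take the infimum over $V$ to get $\limsup\ci(R,d)\le\kappa(\theta')$. Then let $\theta'\uparrow\theta$ and use the continuity of $\kappa$. \e

\end{document}
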